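# Statistical Limits of Latent Embedding Alignment with Unpaired Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent embedding alignment regresses a stimulus embedding on a neural embedding. Pairs are scarce, whereas unpaired stimuli are cheap. In this article, we ask how many pairs any method can save by using $N$ unpaired responses. We consider estimating, to a fixed accuracy, the averages of a bounded $m$-dimensional regression function over $k$ equally likely cells, under Gaussian noise of known variance $\sigma^2$. When $\sigma^2\ge\sqrt k$ and $k\le m<k^2$ grow as fixed powers of $k$, the minimax number of pairs descends an infinite staircase as $N$ increases. Up to logarithmic factors, its levels are
$$\sigma^2km,\quad \sigma^2k^2,\quad \sigma^2k^{4/3},\quad \sigma^2k^{6/5},\quad \sigma^2k^{8/7},\ \ldots$$
For $N=k^\beta$, our lower and upper bounds match for all $\beta$ outside a set of total length less than $0.1$. The upper bound is information-theoretic. Its proof also shows that, for fixed even $t$ and at a fixed scale, the largest metric entropy of a family of bounded $k$-point configurations sharing their first $t$ moments is $k^{t/(t-1)}$, up to logarithmic factors.

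## 1 Introduction

Brain decoding requires a mapping from neural features to stimulus features. Each training pair costs scanner time, while a stimulus alone costs almost nothing. Xu, Yan and Li (2026) exploit this imbalance through inverse semi-supervised learning (ISL), which combines $n$ pairs with $N$ unpaired responses. Their risk bound includes a term of order $(n+N)^{-1/2}$, and a term of order $n^{-1/2}$ weighted by the complexity of a residual network. The gain depends on how much that complexity falls, and they give no lower bound. It is therefore unclear how far the number of pairs can be reduced, and at what price in unpaired data.

In this article, we study this question for linear alignment on a quantized neural embedding with $k$ values. The response has dimension $m$, the signal has norm at most one, and the noise is Gaussian with known variance $\sigma^2$. Table 1 reports the first few regimes.

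| Unpaired responses | Pairs necessary and sufficient |
|---|---|
| $N\ll\sigma^4k^2m$ | $\sigma^2km$ |
| $\sigma^4k^2m\ll N\ll\sigma^8k^3$ | $\sigma^2k^2$ |
| $\sigma^8k^3\ll N\ll\sigma^{12}k^{7/3}$ | $\sigma^2k^{4/3}$ |
| $\sigma^{12}k^{12/5}\ll N\ll\sigma^{16}k^{11/5}$ | $\sigma^2k^{6/5}$ |
| $\sigma^{16}k^{31/14}\ll N\ll\sigma^{20}k^{15/7}$ | $\sigma^2k^{8/7}$ |

*Table 1: Sample complexity at a fixed accuracy, up to logarithmic factors, for $\sigma^2\ge\sqrt k$ and $k\le m<k^2$.*

Several lines of research are related. Rigollet and Weed (2019) study monotone regression with unlinked scalar responses. Balabdaoui and Chen (2026) quantify the efficiency gained from an unmatched sample in fixed-dimensional linear regression. Our model also contains a semi-supervised Gaussian mixture. There, Lelarge and Miolane (2019) and Azar and Nadler (2024) treat two components, Dan et al. (2018) use labels to name the components of a learned mixture, and Anandkumar, Ge and Janzamin (2014) use labels to initialize tensor methods under incoherence conditions. We impose no separation or incoherence. Two of our ingredients are well known: second moments reduce the dimension to $k$ (Vempala and Wang, 2004), and higher moments become visible one at a time under heavy noise (e.g., Katsevich and Bandeira, 2020).

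The closest result to ours is due to Diakonikolas and Kane (2020). They show that the first $t$ moments of $k$ bounded points, for even $t$, confine each point to a set whose metric entropy at a fixed scale is $O(k^{2/t}\log k)$. This gives the exponent $1+2/t$ for the whole configuration.

Our study makes three contributions. First, we prove a lower bound that holds for every estimator, including ISL, and that produces the plateaus in Table 1. Second, we show that these plateaus are attained. This requires lowering the exponent $1+2/t$ to its sharp value $1+1/(t-1)$, for instance from $3/2$ to $4/3$ at $t=4$, which we do by describing the points jointly. Finally, we carry the lower bound to Lipschitz regression with unit noise variance and $m\ge n$. There, no polynomial number of unpaired responses yields the scalar rate, although the exact response law does, up to a logarithmic factor.

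We also note the limits of these results. The matching bounds concern fixed accuracy and a low signal-to-noise ratio, and they leave a narrow window of $N$ undetermined at each drop after the second. Our estimator comes from the minimax theorem. Unlike the construction of Diakonikolas and Kane, it has no running-time guarantee.

Section 2 introduces the model. Section 3 develops the lower bound, and Section 4 the upper bound. Section 5 discusses open questions. All proofs are in the Appendix.

## 2 Cell-wise Alignment Setup

Let $X\in\mathbb R^d$ be the neural embedding and $Y\in\mathbb R^m$ the stimulus embedding, with $f^*(X)=\mathbb E(Y\mid X)$. We observe $n$ copies of $(X,Y)$ and $N$ further copies of $Y$, all independent. Vector norms are Euclidean and tensor norms are Frobenius.

**Assumption 1 (Bounded signal and Gaussian noise).** *$Y=f^*(X)+\sigma Z$, where $\|f^*(x)\|\le1$ for all $x$, $Z\sim N(0,I_m)$ is independent of $X$, and $\sigma\ge1$ is known.*

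This is a special case of the sub-Gaussian model of Xu, Yan and Li (2026), so our lower bounds apply to that model too.

**Assumption 2 (Balanced cells).** *The law of $X$ is fixed, and a known quantizer $J=J(X)$ is uniform on $\{1,\ldots,k\}$, where $k$ is even.*

The best linear alignment on the one-hot encoding of $J$ predicts $\theta_j=\mathbb E\{f^*(X)\mid J=j\}$ on cell $j$. Predicting $\widehat\theta_j$ instead incurs the excess risk $k^{-1}\sum_j\|\widehat\theta_j-\theta_j\|^2$. We do not require $f^*$ to be constant on cells. For a fixed $\varepsilon\in(0,1)$, define
$$R(n,N)=\inf_{\widehat\theta}\sup_{f^*}\ \frac1k\sum_{j=1}^k\mathbb E\|\widehat\theta_j-\theta_j\|^2,\qquad n^*(N)=\min\{n:R(n,N)\le\varepsilon\}.$$
The zero estimator shows that $R\le1$. The constants in $\lesssim$ and $\asymp$ may depend on $\varepsilon$, on the moment order $t$, and, in Theorem 2, on $d$.

We begin with the case of no unpaired data.

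**Proposition 1.** *Under Assumptions 1 and 2, $n^*(0)\asymp\sigma^2km$.*

Proposition 1 charges $\sigma^2$ pairs for each of the $km$ unknown coordinates. The question is how many of these coordinates the response law makes redundant.

## 3 Lower Bound for Alignment

### 3.1 Construction

Fix an integer $1\le r\le m$, and identify $\mathbb R^r$ with a coordinate subspace of $\mathbb R^m$. Draw $\omega_1,\ldots,\omega_{k/2}$ independently and uniformly from $\{-1,1\}^r$, and set
$$\theta_j=\omega_j/\sqrt r,\qquad\theta_{j+k/2}=-\theta_j,\qquad f^*(X)=\theta_J.\tag{1}$$

We make three remarks. First, the mapping contains $kr/2$ bits, and its odd moments vanish. Second, its moments through order $t$ carry at most $r^t\log k$ nats. They reveal little when $r$ is somewhat below $k^{1/(t-1)}$, even if known exactly. Third, the higher moment tensors fluctuate by only $k^{-1/2}$, which makes them hard to learn from noisy responses.

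### 3.2 Theoretical analysis

**Theorem 1 (Lower bound).** *Suppose Assumptions 1 and 2 hold. For every even $t\ge0$ and every integer $1\le r\le m$,*
$$R(n,N)\ \ge\ 1-\underbrace{\frac{2n}{\sigma^2kr}}_{\text{pairs}}-\underbrace{\frac{4r^{t-1}\log k}{k}\mathbf 1\{t>0\}}_{\text{moments through order }t}-\underbrace{\frac{8N}{\sigma^{2t+4}k^2r}}_{\text{higher moments}}.$$
*The same bound holds for the Bayes risk under (1).*

Taking $t=0$ and $r=m$ shows that unpaired responses leave the order of $n^*$ unchanged until $N$ reaches order $\sigma^4k^2m$. This is $\sigma^2k$ times the number of pairs that would solve the problem alone. For $t\ge2$, take $r$ to be a small multiple of $(k/\log k)^{1/(t-1)}$. Then order $\sigma^2kr$ pairs remain necessary until $N$ reaches order $\sigma^{2t+4}k^2r$.

A large effective noise level also arises at unit noise variance, because the fine details of a Lipschitz function have small amplitude.

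**Theorem 2 (Lipschitz alignment).** *Suppose Assumption 1 holds with $\sigma=1$, $X$ is uniform on $[0,1]^d$, and $m\ge n$. Consider the minimax risk in squared $L^2$ norm over 1-Lipschitz $f^*$.*

*(a) (Polynomially many responses). Fix an even $t\ge2$, and put $d_t=dt/(t-1)$. For large $n$ and $N\le n^{1+(2t+2+d)/(2+d_t)}$, the risk is $\gtrsim(n\log n)^{-2/(2+d_t)}$.*

*(b) (Known response law). If the estimator is given the law of $Y$, the risk is $\lesssim(\log n/n)^{2/(2+d)}$.*

Part (b) is the scalar rate of Stone (1982), up to a logarithmic factor. The exponent of $N$ in part (a) diverges with $t$. Hence every fixed polynomial budget of unpaired responses misses the scalar rate by a power of $n$.

## 4 Upper Bound for Alignment

### 4.1 Methodology

Our argument has three steps.

In the first step, we project the responses onto their leading $O(k)$ principal directions, estimated from unpaired data.

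In the second step, we fix an arbitrary prior and construct a *code*, that is, a discrete random variable from which $\theta_1,\ldots,\theta_k$ can be approximately recovered. Rounding gives a code of entropy $O(k^2)$. We then alternate between conditioning on more unpaired responses and compressing the code. Each round halves the entropy bound, until it reaches about $k^{t/(t-1)}$.

In the third step, we show that a code of entropy $H$ makes $O(\sigma^2H)$ pairs sufficient. The minimax theorem then gives a single estimator that works for all $f^*$.

The compression is the main new ingredient, and its idea is as follows. Suppose the moments through order $t$ are known, and describe the vectors one after another. If $\theta_j$ still costs about $r$ nats, its uncertain part contains a vector $u$ whose inner product with any fixed unit vector is about $r^{-1/2}$ or less. The nonnegative polynomial $x\mapsto\langle x,u\rangle^t$ then has a peak at $\theta_j$. Its average over the configuration is prescribed, so the remaining mass must shift to offset the peak.

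This shift means that $u$ reveals at least order $r^t/k^2$ nats about a random signal point observed with noise variance $1/r$. Such an observation carries at most $r/2$ nats in total. So at most about $k^2/r^{t-1}$ vectors can cost $r$, and the total cost is about
$$\max_r\ r\min(k,\,k^2/r^{t-1})=k^{t/(t-1)}.$$
Lemma 3 in the Appendix makes this rigorous, and allows the moments to be only partly known.

### 4.2 Theoretical analysis

Let $N_2=\sigma^4k^2m$. For even $t\ge4$, let
$$N_t=k^2\max\Big\{\sigma^4m,\ \sigma^8k,\ \max_{\ell=6,8,\ldots,t}\sigma^{2\ell}k^{\frac{t-2}{(t-1)(\ell-4)}}\Big\},$$
where the inner maximum is omitted when $t=4$.

**Theorem 3 (Upper bound).** *Suppose Assumptions 1 and 2 hold, and fix an even $t\ge2$. There is a constant $c=c(t,\varepsilon)$ such that $R(n,N)\le\varepsilon$ whenever*
$$n\ge c\,\sigma^2k^{t/(t-1)}(\log k)^9\qquad\text{and}\qquad N\ge c\,N_t(\log k)^{4t+6}.$$

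Theorem 3 holds for all $\sigma\ge1$ and all $m$, and the number of pairs does not depend on $m$. We next combine it with Theorem 1.

**Theorem 4 (Staircase).** *Suppose Assumptions 1 and 2 hold with $\sigma^2=k^a$, $m=\lceil k^b\rceil$ and $N=\lceil k^\beta\rceil$, where $a\ge1/2$, $1\le b<2$ and $\beta\ge0$ are fixed. Put $\beta_2=2a+2+b$, $w_2=w_4=0$, and*
$$\beta_t=ta+2+\frac1{t-3}\quad(t\ge4),\qquad w_t=\frac2{(t-1)(t-3)(t-4)}\quad(t\ge6).$$
*The following hold for all large $k$.*

*(a) If $\beta<\beta_2$, then $n^*(N)\asymp\sigma^2km$.*

*(b) If $\beta_t+w_t<\beta<\beta_{t+2}$ for an even $t\ge2$, then*
$$\sigma^2k^{t/(t-1)}(\log k)^{-1}\ \lesssim\ n^*(N)\ \lesssim\ \sigma^2k^{t/(t-1)}(\log k)^9.$$

*All intervals in (b) are nonempty, and the remaining values of $\beta$ have total length less than $0.1$.*

Theorem 4 shows that, in this regime, there is no steady rate of exchange between the two kinds of data. Along a plateau, $N$ grows by a power of $k$ and saves at most a logarithmic factor in pairs. The first two drops are located exactly on the exponent scale. The third is located within $1/15$, and the fourth within $1/70$.

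Finally, we state the geometric fact behind the plateau heights. Let $\mathcal P_t$ be the largest size of a family of $k$-tuples $(x_1,\ldots,x_k)$ in the unit ball of $\mathbb R^m$ with two properties. All tuples share the tensors $\sum_jx_j^{\otimes\ell}$ for $\ell=1,\ldots,t$, and any two distinct tuples satisfy $k^{-1}\sum_j\|x_j-x_j'\|^2\ge\varepsilon$.

**Theorem 5 (Entropy under prescribed moments).** *Fix an even $t\ge2$ and $\varepsilon\in(0,1)$. For all large even $k$ and all $m\ge k$,*
$$k^{t/(t-1)}(\log k)^{-1}\ \lesssim\ \log\mathcal P_t\ \lesssim\ k^{t/(t-1)}(\log k)^5.$$

In particular, the upper bound limits the number of well-separated, equal-weight, $k$-point cubature formulas of degree $t$ with nodes in the ball, for any measure and in any dimension.

## 5 Discussions

In this article, we have measured how far unpaired responses can replace pairs in cell-wise alignment under heavy Gaussian noise. They can do much more than identify the response subspace, which leaves order $k^2$ unknowns. However, each further gain requires a new even moment, and no fixed polynomial budget brings the exponent down to one.

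Several questions remain. We do not know the sample complexity inside the windows $[\beta_t,\beta_t+w_t]$, whether the exponents in Theorem 2(a) are attained, or whether the level $k^{4/3}$ can be reached in polynomial time. We have also not determined the minimax rate over the particular norm-constrained networks of Xu, Yan and Li (2026).

## Appendix

### S1 Auxiliary results

#### S1.1 Information inequalities

Entropy $H$ and mutual information $I$ are in nats. We call a vector $V$ *$s$-sub-Gaussian* if $\mathbb Ee^{\langle v,V-\mathbb EV\rangle}\le e^{s\|v\|^2/2}$ for all $v$. Write $D=\mathrm{KL}(P\|Q)$. We use four standard facts.

- **(I1)** If $V$ is $s$-sub-Gaussian under $Q$, then $\|\mathbb E_PV-\mathbb E_QV\|^2\le2sD$.
- **(I2)** If $\phi\ge0$, then $\mathbb E_Q\phi-\mathbb E_P\phi\le(2D\,\mathbb E_Q\phi^2)^{1/2}$.
- **(I3)** For any $\psi$, $|\mathbb E_P\psi-\mathbb E_Q\psi|\le\{2D(\mathbb E_P\psi^2+\mathbb E_Q\psi^2)\}^{1/2}$.
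- **(I4)** If $\|F\|\le1$ and $Z$ is an independent standard normal vector, then $I(F;F+sZ)\le1/(2s^2)$.

The first two follow from the Donsker–Varadhan inequality. For (I2), use $e^{-x}\le1-x+x^2/2$ for $x\ge0$, as in Maurer (2003). Fact (I3) follows from Cauchy–Schwarz and $\int(\sqrt{dP}-\sqrt{dQ})^2\le D$. Fact (I4) follows by comparison with $N(0,s^2I)$.

#### S1.2 Reduction to codes

Put $F=f^*(X)$, and let $\mu_j$ be its law given $J=j$. For upper bounds, we replace each $X_i$ by $J_i$, so that the parameter is $\mu=(\mu_1,\ldots,\mu_k)$.

Over any set of such parameters, it suffices to bound the Bayes risk uniformly over finitely supported priors. Indeed, the set is totally bounded in the Wasserstein metric $W_1$. Both $\theta$ and the law of the data, in total variation, are Lipschitz in this metric. The loss is bounded and convex for estimates in the unit ball. We may therefore apply the minimax theorem for a finite parameter set (Le Cam, 1986, Chapter 2) to increasingly fine nets.

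Fix such a prior. Let $U$ be a discrete function of some of the unpaired responses, which we call *used*. A *code* is a discrete variable $C$ such that, given $\mu$, the pair $(C,U)$ is independent of all unused observations and their latent variables. Its distortion is
$$\Delta(C,U)=\frac1k\sum_j\mathbb E\|\theta_j-\mathbb E(\theta_j\mid C,U)\|^2.$$
For $\eta\in(0,1)$ and constant $U$, rounding each $\theta_j$ to a $\sqrt\eta$-net gives a code with
$$\Delta\le\eta,\qquad H(C)\le km\log(3/\sqrt\eta).\tag{2}$$

**Lemma 1 (Decoding).** *With $n\ge1$ pairs, the Bayes risk is at most $\Delta(C,U)+4\sigma^2H(C\mid U)/n$.*

*Proof.* Write $O_i=(J_i,Y_i)$. By the chain rule, there is an $i\le n$ such that $V=(U,O_1,\ldots,O_{i-1})$ satisfies $I(C;O_i\mid V)\le H(C\mid U)/n$. The index $J_i$ is independent of $(\mu,C,V)$. Given $V$ and $J_i=j$, the vector $Y_i$ is $(1+\sigma^2)$-sub-Gaussian, by Hoeffding's lemma. Hence (I1) gives
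$$\frac1k\sum_j\mathbb E\|\mathbb E(\theta_j\mid C,V)-\mathbb E(\theta_j\mid V)\|^2\le4\sigma^2I(C;O_i\mid V).$$
The risk of $\mathbb E(\theta\mid C,V)$ is at most $\Delta(C,U)$. By orthogonality, the estimator $\mathbb E(\theta\mid V)$ satisfies the claimed bound. ∎

#### S1.3 Sub-Gaussian decomposition

The next lemma is in the spirit of the decompositions into exponential tilts of Eldan (2018) and El Alaoui and Montanari (2021). We need tail control, so we give a direct proof.

**Lemma 2.** *Let $V$ take values in the unit ball, and let $r\ge1$. There is a discrete $W$, generated from $V$ by a Markov kernel, such that $H(W)\le3r$ and $V$ is $r^{-1}$-sub-Gaussian given each value of $W$.*

*Proof.* Let $\nu$ be the law of $V$, and put $\Lambda(v)=\log\int e^{\langle v,x\rangle}d\nu(x)$. Since $|\Lambda(v)|\le\|v\|$, the function $\Lambda(v)-\|v\|^2/(2r)$ has a maximizer $v_0$. It satisfies $v_0=r\nabla\Lambda(v_0)$, so $\|v_0\|\le r$. Maximality gives
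$$\Lambda(v_0+v)-\Lambda(v_0)-\langle\nabla\Lambda(v_0),v\rangle\le\|v\|^2/(2r).$$
Thus $d\nu_1=e^{\langle v_0,x\rangle-\Lambda(v_0)}d\nu$ is $r^{-1}$-sub-Gaussian, and its density is at most $e^{2r}$.

With $p=e^{-2r}$, we can therefore write $\nu=p\nu_1+(1-p)\nu'$ for a probability measure $\nu'$ on the ball. Repeating the argument on the remainder gives $\nu=\sum_{w\ge1}p(1-p)^{w-1}\nu_w$, with every $\nu_w$ being $r^{-1}$-sub-Gaussian. The component index $W$ is geometric, with entropy at most $\log(1/p)+1\le3r$. ∎

#### S1.4 Compression

**Lemma 3 (Compression).** *Let $(C,J,F)$ be jointly distributed, with $C$ discrete, $J$ uniform on $\{1,\ldots,k\}$ and independent of $C$, and $F$ in the unit ball of $\mathbb R^m$. Let $Y=F+\sigma Z$, with $\sigma\ge1$ and $Z$ an independent standard normal vector. Put $a_j=\mathbb E(F\mid C,J=j)$.*

*Fix an even $t\ge4$ and $0<\delta\le1/2$. Let $S=\lceil\log_2(m/\delta)\rceil$, $h=k^{1/(t-1)}$, $\rho_4=m$, and $\rho_\ell=h^{(t-2)/(\ell-4)}$ for $\ell\ge6$. There is a discrete $C'$, generated from $C$ by a Markov kernel, such that*
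$$\mathbb E\|a_j-\mathbb E(a_j\mid C')\|^2\le(S+1)\delta\quad\text{for every }j,\tag{3}$$
$$H(C')\lesssim S\delta^{-4}kh+S\delta^{-2t-2}k^2\Big(\max_{\ell=4,6,\ldots,t}\sigma^{2\ell}\rho_\ell\Big)I(C;Y).\tag{4}$$
*If the conditional moments of $F$ through order $t$ do not depend on $C$, the second term in (4) can be omitted.*

*Proof.* Constants in this proof depend only on $t$.

**Step 1: Construction.** We build records $R_0,\ldots,R_k$, each containing the previous one, with $R_0$ empty. Given $R_{j-1}$, generate $W_{j,0},\ldots,W_{j,S}$ in order. To obtain $W_{j,s}$, apply Lemma 2 with $r=2^s$ to the law of $a_j$ given $R_{j-1},W_{j,0},\ldots,W_{j,s-1}$. Define
$$G_{j,s}=(R_{j-1},W_{j,0},\ldots,W_{j,s}),\qquad b_{j,s}=\mathbb E(a_j\mid G_{j,s}),\qquad u_{j,s}=b_{j,s+1}-b_{j,s}.$$
We have $\|u_{j,s}\|\le2$. Given $G_{j,s}$, the vector $u_{j,s}$ is centered, and it is $2^{-s}$-sub-Gaussian by Jensen's inequality.

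Let $s_j$ be the largest $s\in\{0,\ldots,S-1\}$ with $\mathbb E(\|u_{j,s}\|^2\mid R_{j-1})\ge\delta$, and let $s_j=-1$ if there is none. Note that $s_j$ is a function of $R_{j-1}$. Set $R_j=G_{j,s_j+1}$, discard the later $W_{j,s}$, and finally put $C'=R_k$.

Given $R_{j-1}$, the discarded martingale increments are orthogonal, and each has second moment below $\delta$. The remainder $a_j-b_{j,S}$ has second moment at most $m2^{-S}\le\delta$. This proves (3). With $L_s=\mathbb E\,\#\{j:s_j=s\}$, the chain rule gives
$$H(C')\le3k+12\sum_{s=0}^{S-1}2^sL_s.\tag{5}$$

**Step 2: An expensive vector reveals information.** Fix $s\ge0$ and an even $\ell$ with $4\le\ell\le t$. Put $r=2^s$ and $\xi=F+Z/\sqrt r$. Throughout this step, condition on a value of $R_{j-1}$ for which $s_j=s$. Write $G=G_{j,s}$ and $u=u_{j,s}$, and let $\alpha_j=I(R_j;\xi)$ and $\gamma_j=I(R_j;Y)$ under this conditional law.

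Let $P$ be the law of $(G,u,F,Z)$. Let $Q$ have the same marginals for $(G,u)$ and $(G,F,Z)$, but make $u$ and $(F,Z)$ independent given $G$. Since $(G,u)$ is a function of $R_j$, the divergence between the two laws of $(G,u,\xi)$ is $I(u;\xi\mid G)\le\alpha_j$. Likewise, the divergence for $(G,u,Y)$ is at most $\gamma_j$. Under both laws, $Z$ is independent of $(G,u,F)$.

Put $K=\langle\xi,u\rangle^\ell\ge0$, $\tau=\delta^\ell/2$ and $\phi=\min(K,\tau)$. Then
$$\mathbb E_P(K-\tau)_+=(\mathbb E_PK-\mathbb E_QK)+(\mathbb E_Q\phi-\mathbb E_P\phi)+\mathbb E_Q(K-\tau)_+.\tag{6}$$

For the left side, the event $J=j$ has probability $1/k$, and
$$\mathbb E(\langle\xi,u\rangle\mid J=j)=\mathbb E\langle a_j,u\rangle=\mathbb E\|u\|^2\ge\delta.$$
By Jensen's inequality, the left side is at least $(\delta^\ell-\tau)/k=\tau/k$.

For the last two terms, integrate first over $Z$ and then over $u$ to obtain $\mathbb E_Qe^{\lambda\langle\xi,u\rangle}\le e^{5\lambda^2/(2r)}$ for all real $\lambda$. Hence $\mathbb E_QK^2\le\kappa r^{-\ell}$ for some $\kappa=\kappa(t)\ge1$. By (I2) and the inequality $(x-\tau)_+\le x^2/(4\tau)$,
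$$\mathbb E_Q\phi-\mathbb E_P\phi\le(2\kappa r^{-\ell}\alpha_j)^{1/2},\qquad\mathbb E_Q(K-\tau)_+\le\frac{\kappa r^{-\ell}}{4\tau}.$$

For the first term on the right, let $g$ be standard normal and define the real-valued function
$$\psi(u,y)=\mathbb E_g\Big(\langle y,u\rangle+\mathrm i\sqrt{\sigma^2-1/r}\,\|u\|\,g\Big)^\ell.$$
Comparing moment generating functions shows that $\mathbb E_Z\psi(u,F+\sigma Z)=\mathbb E_ZK$ for fixed $u$ and $F$. Moreover, $\mathbb E\psi(u,Y)^2\lesssim\sigma^{2\ell}$ under both laws. By (I3),
$$|\mathbb E_PK-\mathbb E_QK|\lesssim\sigma^\ell\sqrt{\gamma_j}.$$
If the moments of $F$ through order $t$ do not depend on $C$, this difference is exactly zero. This is because $\mathbb E_ZK$ is a polynomial of degree at most $\ell$ in $F$, and $(G,u)$ is generated from $C$.

Put $A=2\kappa\delta^{-2}$. If $(r/A)^\ell\ge k$, the last term of (6) is at most $\tau/(2k)$. In that case (6) yields
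$$1\lesssim k^2\delta^{-2\ell}\big(r^{-\ell}\alpha_j+\sigma^{2\ell}\gamma_j\big).\tag{7}$$

**Step 3: Counting expensive vectors.** Define $\alpha_j$ and $\gamma_j$ in the same way for every value of $R_{j-1}$. The chain rule, data processing and (I4) give
$$\sum_j\mathbb E\alpha_j=I(C';\xi)\le I(F;\xi)\le r/2,\qquad\sum_j\mathbb E\gamma_j=I(C';Y)\le I(C;Y).$$
Sum (7) over the $j$ with $s_j=s$ and take expectations. Whenever $(r/A)^\ell\ge k$, we obtain
$$L_s\lesssim k^2\delta^{-2\ell}\big\{r^{1-\ell}+\sigma^{2\ell}I(C;Y)\big\}.\tag{8}$$

**Step 4: Summation.** If $r\le Ah$, then $rL_s\le Akh\lesssim\delta^{-2}kh$.

If $r>Ah$, choose the smallest even $\ell\ge4$ with $(r/A)^{\ell-2}\ge h^{t-2}$. Then $\ell\le t$ and $(r/A)^\ell\ge h^t\ge k$, so (8) applies. Since $h^{t-2}=k/h$, we have $r^{2-\ell}\le\delta^{2\ell-4}h/k$. We also have $r\le A\rho_\ell$. For $\ell=4$ this follows from $r<m/\delta$, and for $\ell\ge6$ from the minimality of $\ell$. Therefore
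$$rL_s\lesssim\delta^{-4}kh+\delta^{-2t-2}k^2\sigma^{2\ell}\rho_\ell\,I(C;Y).$$
Substituting into (5) proves (4). When the moments do not depend on $C$, the terms involving $\gamma_j$ are absent throughout. ∎

### S2 Proofs of the main results

#### S2.1 Proof of Theorem 1 and Proposition 1

Use the prior (1), and let $\mathcal D$ denote all the data. By (I1), $\mathbb E\{\mathbb E(\omega_{ji}\mid\mathcal D)^2\}\le2I(\omega_{ji};\mathcal D)$. The signs are independent, so these informations sum to at most $I(\omega;\mathcal D)$. Hence the Bayes risk is at least
$$1-\frac4{kr}I(\omega;\mathcal D).\tag{9}$$
The two samples are independent given $\omega$, so we may bound their information separately and add. The pairs contribute at most $n/(2\sigma^2)$, by (I4) applied given the $X_i$.

Let $T_\ell=k^{-1}\sum_j\theta_j^{\otimes\ell}$ and $M=T_t$. The odd $T_\ell$ vanish. The even $T_\ell$ with $\ell\le t$ are traces of $M$, since $\|\theta_j\|=1$. Each entry of $M$ takes at most $k/2+1\le k$ values, so $H(M)\le r^t\log k\cdot\mathbf 1\{t>0\}$.

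Relative to $\Gamma=N(0,\sigma^2I_m)$, an unpaired response has density
$$p_\omega(y)=\frac1k\sum_je_{\theta_j}(y),\qquad e_\theta(y)=\exp\Big(\frac{\langle\theta,y\rangle}{\sigma^2}-\frac1{2\sigma^2}\Big).$$
By the symmetry in (1), $p_\omega\ge e^{-1/2}$. The same bound holds for $\bar p=\mathbb E(p_\omega\mid M)$. Bounding KL by $\chi^2$, and using $\int e_\theta e_{\theta'}d\Gamma=e^{\langle\theta,\theta'\rangle/\sigma^2}$, we get
$$\mathbb E\,\mathrm{KL}(p_\omega\|\bar p)\le\sqrt e\sum_{\ell=t+2,\,t+4,\ldots}\frac{\mathbb E\|T_\ell-\mathbb E(T_\ell\mid M)\|^2}{\sigma^{2\ell}\,\ell!}.$$
For even $\ell$, $T_\ell$ is an average of $k/2$ independent tensors of norm one, so each numerator is at most $2/k$. Since $\sqrt e(\cosh1-1)<1$, the right side is at most $2/(k\sigma^{2t+4})$.

Conditioning on $M$ and using $\bar p^{\otimes N}$ as the reference law, we find that the unpaired sample contributes at most $H(M)+2N/(k\sigma^{2t+4})$. Substituting into (9) proves Theorem 1.

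For Proposition 1, take $t=0$, $r=m$ and $N=0$ for the lower bound. For the upper bound, apply Lemma 1 to the code (2) with $\eta=\varepsilon/2$. ∎

#### S2.2 Proof of Theorem 2

For an even integer $q$, divide $[0,1]^d$ into $k=q^d$ cubes of side $1/q$.

(a) Let $A(x)\in[0,1/2]$ be $q$ times the distance from $x$ to the boundary of its cube. Then $A(X)$ is independent of $J$, and its law depends only on $d$. For $\theta$ as in (1), the function $f_\theta(x)=A(x)\theta_{J(x)}/q$ is 1-Lipschitz on each cube and vanishes on the boundaries. It is therefore 1-Lipschitz on $[0,1]^d$.

Take an observation $(J,\theta_J+qZ)$ from the cell model with noise level $q$. Draw $X$ uniformly in cube $J$, and an independent standard normal vector $Z'$. Given $X$, the vector
$$q^{-1}A(X)(\theta_J+qZ)+\sqrt{1-A(X)^2}\,Z'$$
has law $N(f_\theta(X),I_m)$. Unpaired responses can be converted in the same way, because $A(X)$ can be drawn without knowing $J$.

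Projecting an estimator $\widehat f$ onto the linear space of all functions $f_\theta$ gives an estimator $\widehat\theta$ with
$$\|\widehat f-f_\theta\|_{L^2}^2\ge\frac{\mathbb EA(X)^2}{q^2}\cdot\frac1k\sum_j\|\widehat\theta_j-\theta_j\|^2.$$
Choose $q\asymp(n\log n)^{1/(2+d_t)}$ with a large enough constant, and $r=\lfloor\{k/(16\log k)\}^{1/(t-1)}\rfloor$. For large $n$,
$$1\le r\le m,\qquad q^2kr\ge8n,\qquad q^{2t+4}k^2r\ge8nq^{2t+2+d}\ge32N.$$
Theorem 1 with $\sigma=q$ bounds the Bayes risk of $\widehat\theta$ below by $1/4$. The risk of $\widehat f$ is thus $\gtrsim q^{-2}$.

(b) The Gaussian characteristic function has no zeros, so the law of $Y$ determines the law of $f^*(X)$. It therefore determines the support $f^*([0,1]^d)$. This set has a $(\sqrt d/q)$-net of at most $k$ points, and we select one using the set alone.

Every $\theta_j$ lies within $2\sqrt d/q$ of this net. For any prior on parameters with that property, the nearest net points form a code with entropy at most $k\log k$ and distortion at most $4d/q^2$. Replacing $f^*$ by its cell averages costs at most $d/q^2$. By Section S1.2, the risk is at most $5d/q^2+4k(\log k)/n$. Take $q\asymp(n/\log n)^{1/(2+d)}$. ∎

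#### S2.3 Proof of Theorem 3

Put $\eta=\varepsilon/5$.

**Step 1: Projection.** Let $m_0=\lceil k/\eta\rceil$, and skip this step if $m\le m_0$. Let $\Sigma=\mathbb EFF^\top$. From $N'$ unpaired responses, form $\widehat\Sigma=N'^{-1}\sum_iY_iY_i^\top-\sigma^2I$, and put $\zeta=\|\widehat\Sigma-\Sigma\|_{\rm op}$. The one-dimensional marginals of $Y$ have sub-Gaussian norm $O(\sigma)$, so
$$\mathbb E\zeta\lesssim\sigma^2\big(\sqrt{m/N'}+m/N'\big)$$
(Vershynin, 2018, Theorem 4.7.1, applied after multiplying $Y$ by a random sign). Some $N'\asymp\sigma^4k^2m$ therefore gives $2k\,\mathbb E\zeta\le\eta$.

Let $\Pi$ project onto the leading $m_0$ eigenvectors of $\widehat\Sigma$. Since $\operatorname{tr}\Sigma\le1$, Weyl's inequality gives $v^\top\Sigma v\le1/m_0+2\zeta$ for unit vectors $v$ with $\Pi v=0$. Since $\Sigma\succeq\theta_j\theta_j^\top/k$, it follows that
$$\mathbb E\|(I-\Pi)\theta_j\|^2\le2\eta.$$
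In an orthonormal basis of the range of $\Pi$, the remaining projected data satisfy Assumption 1 in dimension $m_0$. It now suffices to attain risk $3\eta$ when $m\le m_0$.

**Step 2: Repeated compression.** Fix a finitely supported prior. Start with the code (2), which has distortion at most $\eta$ and entropy $O(k^2)$. If $t=2$, go to Step 3.

Otherwise, put $T=\lceil\log_2k\rceil$ and $\delta=c_0/(\log k)^2$. For a small enough $c_0=c_0(\varepsilon)$, we have $T(S+1)\delta\le\eta$ and $S\lesssim\log k$. The bound (4) then takes the form
$$H(C')\le H_*+\tfrac12B\,I(C;Y),\tag{10}$$
where $H_*\asymp k^{t/(t-1)}(\log k)^9$ and $B$ is a positive integer with $B\lesssim N_t(\log k)^{4t+5}$.

Let $(C,U)$ be the current code and summary, and take a fresh block $Y_1,\ldots,Y_B$ of unpaired responses. As in the pinning argument of Montanari (2008), the chain rule gives an index $i\le B$ with
$$I(C;Y_i\mid U,Y_{<i})\le H(C\mid U)/B.$$
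Let $U'$ consist of $U$ and a finite quantization of $Y_{<i}$. Since $H(C\mid U)<\infty$, a fine enough quantization satisfies $H(C\mid U')\le H(C\mid U,Y_{<i})+1/B$. We also have $H(C\mid U',Y_i)\ge H(C\mid U,Y_{\le i})$. Hence
$$I(C;Y_i\mid U')\le\{H(C\mid U)+1\}/B.$$

Apply Lemma 3 conditionally on each value of $U'$, taking $(J,F,Z)$ to be the latent variables of $Y_i$. Here $a_j=\mathbb E(\theta_j\mid C,U')$. Declare the whole block used. Averaging (10) over $U'$ gives a code $C'$ with
$$H(C'\mid U')\le H_*+\tfrac12\{H(C\mid U)+1\}.$$
Because $C'$ is generated from $(C,U')$, the error $\theta_j-a_j$ is orthogonal to every function of $(C,C',U')$. So (3) gives
$$\Delta(C',U')\le\Delta(C,U)+(S+1)\delta.$$

After $T$ rounds, the distortion is at most $2\eta$, and the conditional entropy is at most $O(k^22^{-T})+2H_*+1\lesssim H_*$. The number of unpaired responses used is $N'+TB\lesssim N_t(\log k)^{4t+6}$.

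**Step 3: Decoding.** By Lemma 1, the Bayes risk is at most $3\eta$ once $n\ge c\,\sigma^2k^{t/(t-1)}(\log k)^9$. The constants do not depend on the prior, so the reduction in Section S1.2 completes the proof. ∎

#### S2.4 Proof of Theorem 4

For (a), use Proposition 1, and Theorem 1 with $t=0$ and $r=m$.

For the lower bound in (b), take $r=\lfloor\{(1-\varepsilon)k/(12\log k)\}^{1/(t-1)}\rfloor\le m$. The second subtracted term in Theorem 1 is at most $(1-\varepsilon)/3$, and the third tends to zero because $\beta<\beta_{t+2}$. Thus $R\le\varepsilon$ requires $n\gtrsim\sigma^2kr$.

For the upper bound, the conditions $\sigma^4\ge k$ and $m\le k^2$ make the term of highest order in $\sigma$ the largest one in $N_t$. For $t\ge6$,
$$\frac{t-2}{(t-1)(t-4)}=\frac1{t-3}+w_t.$$
Hence $N_t\asymp k^{\beta_t+w_t}$ for every even $t\ge2$, and Theorem 3 applies.

The intervals are nonempty. Their lengths are $2a+1-b$ for $t=2$, $2a-2/3$ for $t=4$, and at least $2a-2/5$ for $t\ge6$. Finally, $w_6+w_8+\cdots+w_{14}<0.091$, and $w_t\le2/(t-3)^3$ bounds the sum over even $t\ge16$ by $\int_{11}^\infty x^{-3}dx<0.005$. ∎

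#### S2.5 Proof of Theorem 5

For the upper bound, all points of all tuples lie in the range of the common second moment matrix. We may therefore assume that the dimension is at most $k$. The case $t=2$ then follows by comparing volumes.

For $t\ge4$, let $C$ be a uniformly chosen tuple of the family, and let $F$ be its $J$th point. Choose $\delta\asymp1/\log k$ with $(S+1)\delta\le\varepsilon/8$. The last assertion of Lemma 3 gives a code with $H(C')\lesssim k^{t/(t-1)}(\log k)^5$. By (3) and Markov's inequality, the tuple nearest to $\mathbb E(C\mid C')$ equals $C$ with probability at least $1/2$. Fano's inequality gives $\log\mathcal P_t\le2H(C')+2\log2$.

For the lower bound, we match moments by pigeonholing, a device used for mixtures by Regev and Vijayaraghavan (2017). Take (1) with $r=\lfloor\{k/(32\log k)\}^{1/(t-1)}\rfloor$. As in Section S2.1, the moments through order $t$ take at most $\exp(r^t\log k)\le e^{kr/32}$ values. So a fraction at least $e^{-kr/32}$ of the sign arrays share these moments.

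By Hoeffding's inequality, a Hamming ball of radius $kr/8$ contains a fraction at most $e^{-kr/16}$ of the arrays. Greedy selection therefore gives at least $e^{kr/32}$ arrays with common moments and pairwise Hamming distance at least $kr/8$. The corresponding tuples have mean squared distance at least one. ∎
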